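\documentclass[11pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\makeatletter
\renewcommand*\@biblabel[1]{}
\makeatother

\begin{document}
\title{\textbf{Classification, Uniqueness and Multiplicity of Pure Markov Equilibria in an Impulse Game of Pollution Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study the stochastic impulse game of Ferrari and Koch (2019), in which a firm raises output, a government lowers it, and both pay fixed and proportional costs. We determine all Markov perfect equilibria in pure strategies with closed action regions. We assume a one-dimensional diffusion with linear growth and unattainable boundaries, increasing profit, increasing superlinear damage, and single-peaked net payoffs. Apart from at most one equilibrium in which the firm never invests, the equilibria are exactly the ordered solutions of the four smooth-fit equations. They are totally ordered, and the two agents rank them in opposite ways. We then consider a geometric Brownian motion with drift below the discount rates, and concave profit and convex damage satisfying Inada conditions. If the relative curvature of profit is nondecreasing and that of damage is nonincreasing, the equilibrium is unique for all intervention costs if and only if profit is unbounded below at zero output. For profit $x^a/a$ and damage $x^b$, $a<1<b$, this means $a\le0$. For every $a\in(0,1)$, some costs give at least three equilibria.

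\smallskip
\textbf{JEL subject classification}: C73; Q52.

\smallskip
\textbf{MSC2020 subject classification}: 91A15; 93E20; 91B76.

\section{Introduction}

Limits on emissions are rarely set once and for all. A regulator restricts production when pollution is severe, industry rebuilds capacity when output is low, and each anticipates the other. Ferrari and Koch (2019) describe this conflict as a nonzero-sum game of impulse control. They guess that the firm lifts output from a level $s$ to a level $S$, and that the government cuts it from $u$ to $d$. They derive four equations for these thresholds, and prove that a solution is an equilibrium if it also satisfies eight inequalities. They then compute one solution for a geometric Brownian motion with power payoffs, and study how it moves with the parameters.

Such a model predicts a level of pollution only if one knows what other equilibria it has. A verification theorem cannot say whether there are equilibria of another shape, or whether the four equations have other roots.

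The same gap appears elsewhere in the theory of nonzero-sum stochastic impulse games. A\"id et al.\ (2020) and Basei et al.\ (2022) prove verification theorems and solve examples, and the linear example of the former has a continuum of equilibria. Campi and De Santis (2020) and A\"id et al.\ (2021) construct threshold equilibria when only one player uses impulses. A\"id et al.\ (2024) relate equilibrium payoffs to viscosity solutions of a system of quasi-variational inequalities. Zabaljauregui (2021) gives an algorithm for symmetric games and notes the lack of an existence and uniqueness theory. The closest result to ours concerns games of stopping: De Angelis et al.\ (2018) give sufficient conditions for existence, and for uniqueness within the class of threshold strategies. We know of no earlier result that determines all pure Markov equilibria of a nonzero-sum stochastic game in which both players use impulses, or that proves uniqueness among them.

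We obtain two such results for the pollution game. Throughout, a strategy is an arbitrary closed action region together with an arbitrary measurable target map, and deviations need not be Markovian.

The first result is a classification (Theorem \ref{thm:class}). It holds for a general diffusion under Assumption \ref{ass:main}, whose main requirement is that the running payoffs, net of proportional costs, are single-peaked. Every equilibrium has the four-threshold form, except for at most one in which the firm never invests. Conversely, every ordered root of the four equations is an equilibrium, with no inequalities left to check. Of any two equilibria, one has all thresholds higher than the other. It is better for the firm and worse for the government at every state.

The second result locates the boundary between uniqueness and multiplicity for a geometric Brownian motion (Theorem \ref{thm:gbm}). Let the profit $\pi$ be concave and the damage $C$ convex, as in Assumption \ref{ass:gbm}. Suppose that $-x\pi''/\pi'$ is nondecreasing and $xC''/C'$ is nonincreasing, which covers all isoelastic functions. Then the equilibrium is unique for all values of the four costs if and only if $\pi(0+)=-\infty$. The agents may have different discount rates. The profits $x^a$, $0<a<1$, used by Ferrari and Koch fall on the side of multiplicity. For them, when the government's proportional cost is small, there is one equilibrium if the firm's fixed cost is low or high, and there are at least three for an interval of values in between.

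The multiplicity has a simple source. A government that expects the firm to rebuild makes milder cuts, and milder cuts make rebuilding worthwhile. The same economy can therefore sustain both severe regulation without investment and mild regulation with investment.

Several of our tools are borrowed. Single-peaked net payoffs come from single-agent impulse control (Alvarez (2004), Alvarez and Lempa (2008)). Our proof that smooth fit is necessary uses the concavity characterization of Dayanik and Karatzas (2003). Composing threshold replies follows De Angelis et al.\ (2018), and monotone iteration is standard in games with strategic complementarities (Vives (1990), Milgrom and Roberts (1990)). The main new steps are the exclusion of interlaced action regions, the bound on the slope of the composed reply, and the construction of multiple equilibria.

Section \ref{sec:setting} defines the game. Section \ref{sec:class} proves the classification, Section \ref{sec:gbm} treats the geometric Brownian case, and Section \ref{sec:concl} lists what remains open.

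\section{Setting and Problem Formulation}\label{sec:setting}

Without interventions, output follows
\begin{equation}\label{sde}
\dd X_t=\mu(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad X_0=x>0,
\end{equation}
with generator $\LL w=\frac12\sigma^2w''+\mu w'$. Agent 1 is the firm and agent 2 is the government. Agent $i$ has discount rate $r_i>0$, fixed cost $K_i>0$ and proportional cost $\kappa_i>0$. The scaling constants $\alpha,\beta$ of Ferrari and Koch (2019) are absorbed into $\kappa_1$ and $C$. The net running payoffs are
\[
\theta_1(x):=\pi(x)+\kappa_1(\mu(x)-r_1x),\qquad \theta_2(x):=C(x)+\kappa_2(\mu(x)-r_2x).
\]

\begin{assumption}\label{ass:main}
\begin{itemize}
\item[(i)] $\mu$ and $\sigma>0$ are continuous on $(0,\infty)$, $(|\mu|+\sigma)/(1+x)$ is bounded, and \eqref{sde} has a pathwise unique strong solution that never leaves $(0,\infty)$.
\item[(ii)] $\pi:(0,\infty)\to\mathbb{R}$ and $C:(0,\infty)\to[0,\infty)$ are continuous and strictly increasing, and $C(x)/x\to\infty$ as $x\to\infty$.
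\item[(iii)] For some $\hat x_1,\hat x_2>0$, $\theta_1$ strictly increases on $(0,\hat x_1]$ and strictly decreases on $[\hat x_1,\infty)$, while $\theta_2$ strictly decreases on $(0,\hat x_2]$ and strictly increases on $[\hat x_2,\infty)$.
\end{itemize}
\end{assumption}

This assumption holds throughout. Part (iii) is the two-sided version of a condition of Ferrari and Koch (2019), and their example satisfies it.

A \emph{play} is a sequence of adapted moves at stopping times $\tau_1\le\tau_2\le\dots$, between which $X$ follows \eqref{sde}. The firm can move the state from $x$ to any $y>x$ at cost $K_1+\kappa_1(y-x)$. The government can move it to any $y\in(0,x)$ at cost $K_2+\kappa_2(x-y)$. As in A\"id et al.\ (2020), several moves may follow one another at the same instant. As in Ferrari and Koch (2019), if both agents try to move at once, only the government's move is executed and both pay. With $g_{i,n}$ the cost paid by agent $i$ at the $n$-th move, the firm maximizes $\mathcal J_1$ and the government minimizes $\mathcal J_2$, where
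\begin{align*}
\mathcal J_1&:=\EE_x\Big[\int_0^\infty e^{-r_1t}\pi(X_t)\,\dd t-\sum_ne^{-r_1\tau_n}g_{1,n}\Big],\\
\mathcal J_2&:=\EE_x\Big[\int_0^\infty e^{-r_2t}C(X_t)\,\dd t+\sum_ne^{-r_2\tau_n}g_{2,n}\Big].
\end{align*}
A play is \emph{admissible for agent $i$} if $\tau_n\to\infty$ a.s.\ and both terms of $\mathcal J_i$ are absolutely integrable.

\begin{definition}
A Markov strategy of agent $i$ is a relatively closed set $\cA_i\subset(0,\infty)$ and a Borel map $T_i:\cA_i\to(0,\infty)$, with $T_1x>x$ and $T_2x<x$. The agent moves exactly when the current state $x$ is in $\cA_i$, and moves to $T_ix$. A pair of Markov strategies is an equilibrium if, for every initial state, the resulting play is admissible for both agents, and neither agent does better in any play that is admissible for her and in which her opponent keeps to the given strategy. The equilibrium payoffs are denoted by $V_1,V_2$.
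\end{definition}

Where nobody moves, payoffs solve
\begin{equation}\label{ode}
(\LL-r_1)V+\pi=0\quad\text{(firm)},\qquad(\LL-r_2)V+C=0\quad\text{(government)}.
\end{equation}
To a function $V$ of agent $i$ we always associate $U(x):=V(x)-\kappa_ix$, with the same sub- and superscripts. Then \eqref{ode} reads $(\LL-r_i)U+\theta_i=0$. The reflection $(x,V)\mapsto(-x,-V)$ exchanges the roles of the agents. We say ``by symmetry'' when an argument is to be read through this reflection.

We call solutions of $\LL h=rh$ \emph{harmonic}. They are spanned by positive functions $\psi,\phi$ with $\psi'>0>\phi'$ (Borodin and Salminen (2002), Chapter II). We write $\tau(y)$ for the hitting time of $y$.

\begin{lemma}\label{lem:ode}
Let $r>0$, let $f$ be continuous, and let $(\LL-r)w+f=0$ on an interval containing $x_0$ and $x\neq x_0$.
\begin{itemize}
\item[(i)] Suppose $w'(x_0)=0$. If $f>rw(x_0)$ strictly between $x_0$ and $x$, then $(x-x_0)w'(x)<0$. If $f<rw(x_0)$ there, then $(x-x_0)w'(x)>0$.
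\item[(ii)] If the interval contains $(0,x_0]$, $w$ and $f$ are bounded there, and $x<x_0$, then
\[
w(x)-w(x_0)=\EE_x\int_0^{\tau(x_0)}e^{-rt}\big(f(X_t)-rw(x_0)\big)\dd t.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $k_y$ be harmonic with $k_y(y)=0$ and $k_y'(y)=1$. It is a positive multiple of $\phi(y)\psi-\psi(y)\phi$, so $k_y'>0$. Variation of constants gives
$w'(x)=\int_{x_0}^xk_y'(x)\,2\sigma^{-2}(y)(rw(x_0)-f(y))\,\dd y$,
which proves (i). Part (ii) is It\^o's formula, since $X$ does not reach $0$.
\end{proof}

Taking $f=0$ in (i) gives the following fact.
\begin{itemize}
\item[(H)] If a nonzero harmonic function $h$ has a critical point, then it has only one, and $|h|$ decreases to a positive minimum there and increases afterwards.
\end{itemize}
For $x<y$, let $h^i_{x,y}$ be the $r_i$-harmonic function equal to $1$ at $x$ and $y$. It is positive and has its minimum in $(x,y)$.

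By linear growth, the exit time from $(x/2,2x)$, starting at $x\ge1$, exceeds a fixed $t_0>0$ with probability at least $1/2$. Hence there is $c>0$ such that every nonnegative solution of the government's equation on $[x/2,2x]$ satisfies
\begin{equation}\label{growth}
V(x)\ge c\,C(x/2),\qquad x\ge1.
\end{equation}

\section{Classifying the Equilibria}\label{sec:class}

We first study how an agent answers a threshold strategy. We then show that no other strategies occur in equilibrium.

\subsection{Threshold Replies}

Let $\cD:=\{(x,y):0<x<y\}$, ordered componentwise. The firm's threshold strategy $(s,S)\in\cD$ has $\cA_1=(0,s]$ and $T_1\equiv S$. The government's threshold strategy $(d,u)\in\cD$ has $\cA_2=[u,\infty)$ and $T_2\equiv d$. The firm's strategy $\cA_1=\emptyset$ is called \emph{inaction}, and for it we put $s=S=0$.

Given $(d,u)\in\cD$ and $s\in(0,u)$, the firm's \emph{test function} $V^s$ is the $C^1$ function on $(0,\infty)$ such that
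\[
U^s\text{ is constant on }(0,s],\qquad V^s\text{ solves \eqref{ode} on }[s,\infty),\qquad V^s(d)=V^s(u).
\]
Let $g_s$ be the $C^1$ function that equals $1$ on $(0,s]$ and is $r_1$-harmonic on $[s,\infty)$. It strictly increases on $[s,\infty)$, so $g_s(u)>g_s(d)$. The first two conditions fix $V^s$ up to a multiple of $g_s$. Thus $V^s$ exists and is unique.

Given $(s,S)\in\cD$ and $u>s$, the government's test function $V^u$ is defined symmetrically: it is $C^1$, $U^u$ is constant on $[u,\infty)$, $V^u$ solves \eqref{ode} on $(0,u]$, and $V^u(s)=V^u(S)$. Against inaction we replace the last condition by boundedness near $0$. On $(0,u]$, that function is $\EE_x\int_0^{\tau(u)}e^{-r_2t}C(X_t)\dd t$ plus a uniquely determined multiple of $\psi$.

\begin{definition}
The pair $(s,S)\in\cD$ is a reply of the firm to $(d,u)$ if $s<u$, $(U^s)'(S)=0$ and $U^s(S)=U^s(s)+K_1$. The pair $(d,u)\in\cD$ is a reply of the government to $(s,S)$, or to inaction, if $u>s$, $(U^u)'(d)=0$ and $U^u(u)=U^u(d)+K_2$.
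\end{definition}

\begin{lemma}\label{lem:shape}
\begin{itemize}
\item[(i)] Let $V=V^s$. There is $z\in(s\vee d,u)$ with $V'>0$ on $(0,z)$ and $V'<0$ on $(z,\infty)$. Either $U'\le0$ everywhere, or there is $S\in(s,z)$ such that $U'>0$ on $(s,S)$, $U'<0$ on $(S,\infty)$, and
\begin{equation}\label{shape1}
s<\hat x_1,\qquad\theta_1(s)<r_1U(s)<r_1U(S)<\theta_1(S).
\end{equation}
\item[(ii)] Let $V=V^u$ against $(s,S)\in\cD$. There is $z\in(s,S\wedge u)$ with $V'<0$ on $(0,z)$ and $V'>0$ on $(z,\infty)$. Either $U'\le0$ everywhere, or there is $d\in(z,u)$ such that $U'<0$ on $(0,d)$, $U'>0$ on $(d,u)$, and
\begin{equation}\label{shape2}
u>\hat x_2,\qquad\theta_2(d)<r_2U(d)<r_2U(u)<\theta_2(u).
\end{equation}
\item[(iii)] Against inaction, $V'>0$ everywhere. The alternative in (ii) holds with $z=0$, unless $U'>0$ on all of $(0,u)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) As $V(d)=V(u)$, $V'$ has a first zero $z>s$. There $V''(z)\le0$, so $\pi(z)\ge r_1V(z)$. Lemma \ref{lem:ode}(i) gives $V'<0$ on $(z,\infty)$, and hence $d<z<u$.

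Let $(x_1,S)$ be a component of $\{U'>0\}$, so $s\le x_1<S<z$. From $U''(x_1+)\ge0\ge U''(S)$ we get $\theta_1(x_1)\le r_1U(x_1)<r_1U(S)\le\theta_1(S)$. Thus $x_1<\hat x_1$, and $\theta_1<r_1U(x_1)$ to the left of $x_1$. If $x_1>s$, Lemma \ref{lem:ode}(i) would give $U'(s)<0$. So $\{U'>0\}=(s,S)$.

A zero $x_2>S$ of $U'$ would be a local maximum of $U'$. Then $\theta_1(x_2)=r_1U(x_2)\le\theta_1(S)$, so $x_2>\hat x_1$, and Lemma \ref{lem:ode}(i) would give $U'>0$ beyond $x_2$. Hence there is no such zero. If $\theta_1(s)=r_1U(s)$, the same lemma makes $U$ decrease after $s$. If $\theta_1(S)=r_1U(S)$, it makes $U$ increase away from $S$ on a side where $\theta_1<\theta_1(S)$. Both are false, so \eqref{shape1} holds.

Part (ii) follows by symmetry.

(iii) If $V'$ had a largest zero $z$, then $C(z)\le r_2V(z)$. On $(0,z)$, part (i) of Lemma \ref{lem:ode} would give $V>V(z)$ and part (ii) would give $V<V(z)$. Hence $V'>0$.

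Suppose $(0,x_1)$, with $x_1<u$, is a component of $\{U'>0\}$. Then $\theta_2(x_1)\ge r_2U(x_1)$. If $x_1\ge\hat x_2$, Lemma \ref{lem:ode}(i) gives $U'(u)<0$. If $x_1<\hat x_2$, Lemma \ref{lem:ode}(ii) gives $U>U(x_1)$ on $(0,x_1)$. Both are false. So either $\{U'>0\}=(0,u)$, or every component is bounded away from $0$ and the argument for (ii) applies.
\end{proof}

For a reply, the second alternative holds, and its point $S$ or $d$ is the target of the reply.

\begin{lemma}\label{lem:verif}
\begin{itemize}
\item[(i)] A reply is an optimal response from every initial state. Its payoff is $V^s(x\wedge u)$ for the firm and $V^u(x\vee s)$ for the government.
\item[(ii)] Inaction is an optimal response to $(d,u)$ from every initial state if and only if its payoff $Z$ is finite and
\begin{equation}\label{passive}
Z(y)-Z(x)\le K_1+\kappa_1(y-x)\qquad\text{for all }x<y.
\end{equation}
\end{itemize}
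\end{lemma}

\begin{proof}
(i) Let $w(x):=V^s(x\wedge u)$, a bounded function. By \eqref{shape1}, $(\LL-r_1)w+\pi\le0$ on $(0,u)\setminus\{s\}$, with equality on $(s,u)$. Moves of the government leave $w$ unchanged. By Lemma \ref{lem:shape}, a move of the firm raises $w$ by at most its cost, with equality for moves from $(0,s]$ to $S$. It\^o's formula and localization give $\mathcal J_1\le w$ in every admissible play. Under $(s,S)$, each burst of moves ends at one of at most two fixed points of $(s,u)$. So that play is admissible, and equality holds.

For the government, $w(x):=V^u(x\vee s)$ satisfies the reversed relations but is unbounded. Fix a smooth $\chi$ with $0\le\chi'\le1$, $\chi(t)=t$ on $[0,1]$, and $\chi$ constant on $[2,\infty)$. Put
\begin{equation}\label{trunc}
w_n(x):=w\big(n\chi(x/n)\big).
\end{equation}
For large $n$, $|(\LL-r_2)w_n(x)|/x$ is bounded on $[n,\infty)$, uniformly in $n$. Since $C$ is superlinear, $(\LL-r_2)w_n+C\ge0$ there. The inequalities at moves are preserved. Hence $\mathcal J_2\ge w_n$, and we let $n\to\infty$. Equality holds under $(d,u)$, where the state is bounded.

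(ii) Necessity follows by moving once and then staying idle. Conversely, $Z\le\pi(u)/r_1$, so \eqref{passive} makes $Z$ bounded. It solves \eqref{ode} on $(0,u)$ and equals $Z(d)$ on $[u,\infty)$. The argument of (i) applies to $w=Z$.
\end{proof}

The optimal cost against inaction determines the test function and its thresholds. So the government has at most one reply to inaction. We denote it by $(d_0,u_0)$.

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[(i)] Any two replies of the firm, to any two pairs, are equal or strictly ordered in both components.
\item[(ii)] Let $(s,S)$ and $(\tilde s,\tilde S)$ be replies to $(d,u)\le(\tilde d,\tilde u)$. They are equal if $(d,u)=(\tilde d,\tilde u)$, and otherwise $s<\tilde s$ and $S<\tilde S$.
\item[(iii)] The same holds for the government. If $(d_0,u_0)$ exists, every reply $(d,u)$ to a pair in $\cD$ has $d>d_0$ and $u>u_0$.
\end{itemize}
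\end{lemma}

\begin{proof}
(i) Let $V,\tilde V$ be the test functions of two replies with $s\le\tilde s$. Put $D:=\tilde V-V$, and let $c$ be its value on $(0,s]$. Both $U$ and $\tilde U$ rise by $K_1$ to their maxima, so $D(S)\le c\le D(\tilde S)$. If $s=\tilde s$, then $D=cg_s$, which forces $c=0$ and $V=\tilde V$.

Let $s<\tilde s$. We claim that for some $m<\tilde S$ we have $D'\le0$ on $(0,m]$ and $D'>0$ on $(m,\infty)$.

If $\tilde s<S$, then $D'=-U'<0$ on $(s,\tilde s]$, and so $D(\tilde s)<D(\tilde S)$. As $D$ is harmonic on $[\tilde s,\infty)$, the claim follows from (H).

If $\tilde s\ge S$, then $D'\le0$ on $(0,S]$ and $D'>0$ on $(S,\tilde S]$. By \eqref{shape1}, $r_1\tilde U(\tilde s)>\theta_1(\tilde s)\ge\theta_1(S)>r_1U(S)$. So $D(\tilde S)>0$, and (H) gives the claim with $m=S$.

The claim yields $U'(\tilde S)=-D'(\tilde S)<0$. Therefore $S<\tilde S$ and $D(\tilde S)>c$. It follows that
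\begin{equation}\label{cross}
D(x)<D(y)\qquad\text{whenever }x<y\text{ and }y\ge\tilde S.
\end{equation}

(ii) By Lemma \ref{lem:shape}(i), $\tilde V(d)\le\tilde V(u)$, with equality only if $(d,u)=(\tilde d,\tilde u)$. If $\tilde s<s$, then \eqref{cross} applies to $V-\tilde V$ at $d<u$, because $u>S$. It gives $\tilde V(d)>\tilde V(u)$, which is impossible. So $s\le\tilde s$, and in particular replies are unique. If $s=\tilde s$, then $V=\tilde V$ and $\tilde V(d)=\tilde V(u)$, so the two pairs coincide.

(iii) The first statement follows by symmetry. The proof of (i) used only the shape of $U$, so it covers the test function $V^0$ of $(d_0,u_0)$. Let $V$ belong to a reply $(d,u)$ to $(s,S)$, and suppose $u\le u_0$. Since $s<d$, the reflected form of \eqref{cross} (or $V=V^0$) gives $(V^0-V)(s)\ge(V^0-V)(S)$. Then $V^0(s)\ge V^0(S)$, contrary to Lemma \ref{lem:shape}(iii).
\end{proof}

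\subsection{The Classification Theorem}

Call $(s,S,d,u)$ \emph{ordered} if $0<s<S<u$ and $s<d<u$. Let $v_1,v_2$ be the payoffs of the corresponding threshold strategies. The four equations of Ferrari and Koch (2019) are
\begin{equation}\label{four}
v_1'(s+)=v_1'(S)=\kappa_1,\qquad v_2'(d)=v_2'(u-)=\kappa_2.
\end{equation}
For an ordered root, continuing $v_1$ beyond $u$ and $v_2$ below $s$ as solutions of \eqref{ode} gives test functions. So $(s,S)$ and $(d,u)$ are replies to each other. Conversely, mutual replies form an ordered root, by Lemmas \ref{lem:shape} and \ref{lem:verif}.

\begin{theorem}[Classification]\label{thm:class}
Under Assumption \ref{ass:main}, a pair of Markov strategies is an equilibrium if and only if it is of one of two kinds:
\begin{itemize}
\item \emph{active}: the agents use threshold strategies that form an ordered root of \eqref{four};
\item \emph{passive}: the firm never moves, the government uses its reply $(d_0,u_0)$ to inaction, and the firm's payoff is finite and satisfies \eqref{passive}.
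\end{itemize}
Of two distinct equilibria, one has all four thresholds strictly higher than the other. In it, both the firm's profit $V_1$ and the government's cost $V_2$ are strictly higher at every state.
\end{theorem}

\begin{proof}
Both kinds are equilibria by Lemma \ref{lem:verif}. In Steps 1--6 we fix an arbitrary equilibrium and put $\cI:=(0,\infty)\setminus(\cA_1\cup\cA_2)$.

\smallskip
\emph{Step 1: local conditions.} The sets $\cA_1$ and $\cA_2$ are disjoint, since otherwise the firm could omit a costly move that has no effect. An agent may make one move and then return to her strategy. Hence
\begin{equation}\label{onemove}
U_2(x)\le U_2(y)+K_2\quad(y<x),\qquad U_1(x)\ge U_1(y)-K_1\quad(y>x,\ x\notin\cA_2),
\end{equation}
with equality when $x\in\cA_i$ and $y=T_ix$. So $T_2x$ minimizes $U_2$ on $(0,x]$, $T_1x$ maximizes $U_1$ on $[x,\infty)$, and $T_ix\notin\cA_i$. Also $V_j(T_ix)=V_j(x)$ for $j\ne i$, so
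\begin{equation}\label{other}
U_2(T_1x)<U_2(x)\quad(x\in\cA_1),\qquad U_1(T_2x)>U_1(x)\quad(x\in\cA_2).
\end{equation}

Let $\tau$ be the exit time from an interval $(l,l')\ni x$, $0<l<l'<\infty$, that misses $\cA_1$. The government may wait until $\tau$, so
\begin{equation}\label{wait}
U_2(x)\le\EE_x\Big[\int_0^\tau e^{-r_2t}\theta_2(X_t)\,\dd t+e^{-r_2\tau}U_2(X_\tau)\Big].
\end{equation}
Equality holds if $(l,l')\subset\cI$, and the firm satisfies the symmetric relations. Thus on each component of $\cI$ both $V_i$ solve \eqref{ode}, up to the endpoints that lie in $(0,\infty)$.

Let $P$ be any solution of $(\LL-r_2)P+\theta_2=0$. Inequality \eqref{wait} says that $(U_2-P)/\phi$ is a convex function of $\psi/\phi$ on each interval that misses $\cA_1$ (cf.\ Dayanik and Karatzas (2003)). So off $\cA_1$ the function $U_2$ is continuous and has one-sided derivatives, the left one being at most the right one. By \eqref{onemove}, every $x\in\cA_2$ is a local maximum of $U_2$. Hence $U_2'(x)=0$, and \eqref{wait} on shrinking intervals gives $\theta_2(x)\ge r_2U_2(x)$. Together with the symmetric statement, we have
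\begin{equation}\label{local}
V_2'=\kappa_2,\ \ \theta_2\ge r_2U_2\ \text{ on }\cA_2,\qquad V_1'=\kappa_1,\ \ \theta_1\le r_1U_1\ \text{ on }\cA_1.
\end{equation}

\smallskip
\emph{Step 2: a comparison principle.} Let $w\in C^2([x_0,\infty))$ be bounded, with $w(x_0)=V_2(x_0)$, $0\le w'\le\kappa_2$ and $(\LL-r_2)w+C\ge0$. We claim that $V_2\ge w$ on $[x_0,\infty)$.

Start the equilibrium play above $x_0$. Stop it when it diffuses to $x_0$, or just before the government moves from some $x>x_0$ to some $y\le x_0$. In the second case \eqref{onemove} gives $U_2(x)=U_2(y)+K_2\ge U_2(x_0)$. So $V_2\ge w$ at the stopped state in both cases. Before stopping, moves of the firm do not lower $w$, and moves of the government lower it by less than their cost. It\^o's formula and the strong Markov property prove the claim.

Symmetrically, let $x_0\notin\cA_2$, and let $w\in C^2((0,x_0])$ satisfy $w(x_0)=V_1(x_0)$, $0\le w'\le\kappa_1$ and $(\LL-r_1)w+\pi\le0$. Then $V_1\le w$ on $(0,x_0]$.

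\smallskip
\emph{Step 3: half-lines.} We show that
\begin{equation}\label{half}
\begin{aligned}
x\in\cA_2,\ x\ge\hat x_2&\ \Longrightarrow\ [x,\infty)\subset\cA_2\text{ and }U_2\text{ is constant there},\\
x\in\cA_1,\ x\le\hat x_1&\ \Longrightarrow\ (0,x]\subset\cA_1\text{ and }U_1\text{ is constant there}.
\end{aligned}
\end{equation}
In the first case, $w(y):=U_2(x)+\kappa_2y$ satisfies $(\LL-r_2)w+C=\theta_2-r_2U_2(x)\ge0$ on $[x,\infty)$. Step 2, applied to the truncations \eqref{trunc}, gives $U_2\ge U_2(x)$ there. The reverse inequality follows from \eqref{onemove}. Since $\theta_2$ is not constant on any interval, $\cI$ misses $[x,\infty)$. This connected set is covered by the disjoint closed sets $\cA_1,\cA_2$, so it lies in $\cA_2$.

In the second case the same reasoning gives $U_1=U_1(x)$ on $(0,x]\setminus\cA_2$. So $\cI$ misses $(0,x]$, and connectedness again concludes.

\smallskip
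\emph{Step 4: monotonicity.} We show that
\begin{equation}\label{mono}
\begin{aligned}
x\in\cA_2,\ z>x,\ V_2(z)<V_2(x)&\ \Longrightarrow\ (x,z]\cap\cA_1\ne\emptyset,\\
x\in\cA_1,\ z<x,\ V_1(z)>V_1(x)&\ \Longrightarrow\ [z,x)\cap\cA_2\ne\emptyset.
\end{aligned}
\end{equation}
Suppose the first implication fails. Then $V_2$ is differentiable on $[x,z]$ and $V_2'(x)>0$. So its maximum over $[x,z]$ is attained at an interior point $x_0$, and $x_0\in\cI$ by \eqref{local}. Thus $C(x_0)\ge r_2V_2(x_0)$. Step 2 with $w\equiv V_2(x_0)$ gives $V_2(z)\ge V_2(x_0)$, a contradiction. The second implication is symmetric.

\smallskip
\emph{Step 5: the action regions do not interlace.} Let $x_2$ be the largest point of $\cA_2\cap(0,\hat x_2]$, or $0$ if there is none.

Suppose $x_2>0$ and let $y:=T_2x_2$. If $y\in\cI$, its minimality gives
\[
\theta_2(y)\le r_2U_2(y)<r_2U_2(x_2)\le\theta_2(x_2),
\]
which is impossible because $y<x_2\le\hat x_2$. So $y\in\cA_1$, and $z:=T_1y$ satisfies
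\begin{equation}\label{low}
V_2(z)=V_2(y)<V_2(x_2),\qquad U_2(z)<\min_{(0,x_2]}U_2.
\end{equation}
Hence $z>x_2$. By \eqref{mono}, $\cA_1$ has a point above $x_2$. By \eqref{half}, this point exceeds $\hat x_1$.

We now show, whether or not $x_2>0$, that $\cA_1$ has no point $x_1>x_2\vee\hat x_1$. Suppose it has one. By the reflection of the argument just given, $y':=T_1x_1$ lies in $\cA_2$, and $z':=T_2y'$ satisfies $z'<x_1$ and $V_1(z')>V_1(x_1)$. Since $y'>x_2$, we have $y'>\hat x_2$. So $U_2$ is constant on $[y',\infty)$, and $z'$ minimizes $U_2$ over all of $(0,\infty)$. This gives $z'>x_2$, by \eqref{low} if $x_2>0$. By \eqref{mono}, $[z',x_1)$ contains a point of $\cA_2$. That point exceeds $x_2$, and hence $\hat x_2$. Then $x_1\in\cA_2$ by \eqref{half}, a contradiction.

Consequently $x_2=0$ and $\cA_1\subset(0,\hat x_1]$.

\smallskip
\emph{Step 6: the thresholds.} By \eqref{half}, $\cA_1=(0,s]$ for some $s\ge0$. The set $\cA_2$ is not empty, since otherwise \eqref{growth} would contradict the linear bound on $V_2$ in \eqref{onemove}. So $\cA_2=[u,\infty)$ with $u>s$.

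Every target of the firm now maximizes $U_1$ globally, and every target of the government minimizes $U_2$ globally. By \eqref{other}, all targets lie in $(s,u)$, where they are critical points of the mover's $U_i$. Put $d:=T_2u$ and, if $s>0$, $S:=T_1s$.

If $s>0$, then by \eqref{local} the continuations of $V_1$ beyond $u$ and of $V_2$ below $s$ are test functions, and the two pairs are replies to each other. If $s=0$, then $0\le V_2\le C(u)/r_2+V_2(u)$ on $(0,u]$. So $(d,u)$ is the reply to inaction, and \eqref{passive} holds by Lemma \ref{lem:verif}. In both cases the extremal points are unique by Lemma \ref{lem:shape}. So the target maps are constant.

\smallskip
\emph{Step 7: the order.} The thresholds of two distinct equilibria are strictly ordered by Lemma \ref{lem:order}. Mark the higher one with tildes. By Lemma \ref{lem:shape}, $\tilde V_1(x)>\tilde V_1(d)$ for all $x\ge u$. Apply It\^o's formula to $\tilde V_1$ along the play of the lower equilibrium. All the inequalities in the proof of Lemma \ref{lem:verif} hold, and each move of the government now strictly lowers $\tilde V_1$. Such moves have positive probability, so $V_1<\tilde V_1$. Likewise $V_2(x)<V_2(\tilde S)$ for $x\le\tilde s$. Applying It\^o's formula to $V_2$ along the higher play gives $V_2<\tilde V_2$.
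\end{proof}

\section{The Geometric Brownian Case: Uniqueness and Multiplicity}\label{sec:gbm}

\begin{assumption}\label{ass:gbm}
$\mu(x)=\mu x$ and $\sigma(x)=\sigma x$, with $\sigma>0$ and $\mu<r_1\wedge r_2$. The functions $\pi$ and $C\ge0$ are $C^2$, with $\pi'>0>\pi''$ and $C',C''>0$. Moreover $\pi'(0+)=C'(\infty)=\infty$ and $\pi'(\infty)=C'(0+)=0$.
\end{assumption}

This implies Assumption \ref{ass:main} for all costs, and $\theta_1(\infty)=-\infty$. We normalize $C(0+)=0$, and $\pi(0+)=0$ when this limit is finite. The relative curvatures are
\[
\rho_\pi(x):=-\frac{x\pi''(x)}{\pi'(x)},\qquad\rho_C(x):=\frac{xC''(x)}{C'(x)}.
\]

\begin{theorem}[Uniqueness and multiplicity]\label{thm:gbm}
Let Assumption \ref{ass:gbm} hold.
\begin{itemize}
\item[(a)] Suppose $\rho_\pi\ge1$, $\rho_\pi$ is nondecreasing and $\rho_C$ is nonincreasing. Then for all $K_1,\kappa_1,K_2,\kappa_2>0$ there is exactly one equilibrium, and it is active.
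\item[(b)] Suppose $\limsup_{x\downarrow0}\rho_\pi(x)<1$, and fix $\kappa_1,K_2>0$. For every sufficiently small $\kappa_2>0$ there is an open interval of values of $K_1$ for which the game has a passive equilibrium and at least two active ones.
\item[(c)] Suppose $\pi(0+)$ is finite and $\rho_C$ is nonincreasing, and fix $\kappa_1,K_2,\kappa_2>0$. There is exactly one equilibrium if $K_1$ is small enough or large enough. It is active in the first case and passive in the second.
\end{itemize}
In particular, if $\rho_\pi$ is nondecreasing and $\rho_C$ is nonincreasing, the equilibrium is unique for all costs if and only if $\pi(0+)=-\infty$. For $\pi(x)=x^a/a$ (read as $\log x$ when $a=0$) and $C(x)=x^b$, with $a<1<b$, this holds if and only if $a\le0$.
\end{theorem}

The last two sentences follow from (a) and (b). Indeed, $\rho_\pi\ge1$ makes $x\pi'$ nonincreasing, so $\pi(0+)=-\infty$. The hypothesis of (b) makes $\pi'$ integrable at $0$.

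The $r_i$-harmonic functions are spanned by $x^{\gamma_i^+}$ and $x^{\gamma_i^-}$, where
\[
\gamma_i^\pm=\frac{-\nu\pm\zeta_i}{2},\qquad\nu:=\frac{2\mu}{\sigma^2}-1,\qquad\zeta_i:=\sqrt{\nu^2+8r_i/\sigma^2}.
\]
Note that $\gamma_i^-<0$, $\gamma_i^+>1$ and $\zeta_i>|\nu|$.

\subsection{Reduction to a Scalar Fixed Point}

For $(d,u)\in\cD$ and $0<s<u$ put $k(s;d,u):=\max U^s-U^s(s)$. This function is continuous. By Lemma \ref{lem:shape}, it is the largest rise of $U^s$, and
\begin{equation}\label{kbound}
r_1k(s;d,u)\le\max_{[s,u]}\theta_1-\theta_1(s).
\end{equation}
Replies of the firm correspond to roots of $k=K_1$. The bound tends to $0$ as $s\uparrow u$. So if $k(s;d,u)>K_1$, there is a reply whose first component exceeds $s$.

\begin{lemma}\label{lem:replies}
\begin{itemize}
\item[(i)] The government has a reply $R_2(s,S)$ to every $(s,S)\in\cD$, and a reply $(d_0,u_0)$ to inaction.
\item[(ii)] Let $\cO\subset\cD$ be the set where the firm has a reply $R_1(d,u)$. Every point of $\cD$ above a point of $\cO$ is in $\cO$. If $(d,u)\notin\cO$, the payoff of inaction is finite and satisfies \eqref{passive}.
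\item[(iii)] $\cO$ is open, and $R_1,R_2$ are $C^1$. The first component of $R_1$, extended by $0$ off $\cO$, is continuous on $\cD$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $V$ be a solution of the government's equation that is bounded near $0$. Convexity of $C$ and Lemma \ref{lem:ode}(ii) give
\[
0\le V(x)-V(y)(x/y)^{\gamma_2^+}\le\frac{C(y)}{y}\,\frac{x}{r_2-\mu},\qquad x<y.
\]
As $y$ is arbitrary, $V(x)=o(x)$ at $0$. So $U(0+)=0$ and $U<0$ near $0$, and the exception in Lemma \ref{lem:shape}(iii) does not occur. Every $V^u$ is nonnegative. Against inaction it increases from $0$, and otherwise its minimum satisfies $r_2V^u(z)\ge C(z)$.

The largest rise $U^u(u)-\inf U^u$ is continuous in $u$. By \eqref{shape2} it tends to $0$ as $u\downarrow s$. Suppose it never reaches $K_2$. For $u>S+2$ write $V^u=V_*+A_uh$ on $(0,u]$. Here $V_*$ is a fixed solution, and $h=h^2_{s,S}$, or $h=x^{\gamma_2^+}$ against inaction. The inequality $U^u(S+2)-U^u(S+1)\le K_2$ bounds $A_u$ from above. So $U^u\le U^u(S+1)+K_2$ is bounded above on $[S+1,\infty)$, uniformly in $u$. For large $u$ this contradicts \eqref{growth} at $x=u/2$.

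(ii) Let $V$ belong to the reply $(s,S)$ to $(d,u)$, and let $(\tilde d,\tilde u)\ge(d,u)$. By Lemma \ref{lem:shape}(i), $V(\tilde u)\le V(\tilde d)$. So the test function for $(s;\tilde d,\tilde u)$ is $V+cg_s$ with $c\ge0$. Hence $k(s;\tilde d,\tilde u)\ge K_1$ and $(\tilde d,\tilde u)\in\cO$.

If $(d,u)\notin\cO$, then $k<K_1$ on $(0,u)$. For $s<d/2$ write $V^s=V_*+A_sh^1_{d,u}$ on $[s,\infty)$. The equation at the maximum of $U^s$ gives $r_1U^s\le\theta_1(\hat x_1)$, which bounds $A_s$ from above. The inequality $U^s(d)-U^s(d/2)\le K_1$ bounds it from below. A subsequential limit as $s\downarrow0$ solves \eqref{ode}, takes equal values at $d$ and $u$, and satisfies \eqref{passive}. It is bounded on $(0,u]$, so by It\^o's formula it is the payoff of inaction there.

(iii) Let $U$ belong to a reply, and continue it below $s$ as a solution of the equation. By \eqref{shape1}, $U''(s)>0>U''(S)$. So for small harmonic $h$, the function $U+h$ has nearby critical points $s(h),S(h)$. They are $C^1$ in $h$, with differentials $-h'(s)/U''(s)$ and $-h'(S)/U''(S)$. They form a reply to $(d,u)$ when
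\begin{align*}
(U+h)(S(h))-(U+h)(s(h))&=K_1,\\
(U+h)(u)-(U+h)(d\vee s(h))&=-\kappa_1(u-d).
\end{align*}
Both equations are $C^1$ in $(h,d,u)$, even where $d=s(h)$, because $s(h)$ is a critical point. Their differential in $h$ is $h\mapsto(h(S)-h(s),\,h(u)-h(d\vee s))$. It is injective by (H), since $s<S<u$. The implicit function theorem applies, and the argument for $R_2$ is symmetric.

Finally, let $(d_n,u_n)\in\cO$ tend to $(d,u)\in\cD$, with first components $s_n\to s>0$. By \eqref{kbound}, $s<u$. Then $k(s;d,u)=K_1$, so $(d,u)\in\cO$. This proves continuity of the extension.
\end{proof}

The set $\cO$ is connected by (ii). So the first components of the firm's replies form an interval $I$, possibly empty. By Lemma \ref{lem:order}, the second component is a strictly increasing function $S(s)$ of $s\in I$. Its range is an interval, so it is continuous. Let $\Phi(s)$ be the first component of $R_1R_2(s,S(s))$, or $0$ if $R_2(s,S(s))\notin\cO$. Then $\Phi$ is continuous on $I$, and its fixed points correspond exactly to the active equilibria.

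\begin{lemma}\label{lem:iterate}
If $s_1\in I$ and $\Phi(s_1)>s_1$, then $\Phi$ has a fixed point above $s_1$. In particular, an active equilibrium exists if $(d_0,u_0)\in\cO$.
\end{lemma}

\begin{proof}
The iterates $(s_n,S_n)$ of $R_1R_2$ from $(s_1,S(s_1))$ increase. By \eqref{shape1}, $s_n<\hat x_1$ and $\theta_1(S_n)\ge\theta_1(s_n)+r_1K_1$. So they converge to a point of $\cD$. Its image under $R_2$ is in $\cO$ by Lemma \ref{lem:replies}(ii), and it is a fixed point by continuity. For the last claim start from $R_1(d_0,u_0)$ and use Lemma \ref{lem:order}(iii).
\end{proof}

\subsection{Uniqueness}

Fix an active equilibrium. On $[s,u]$ the functions $V_i$ are $C^4$. Write $\dot w:=xw'$; this operation commutes with $\LL$. In the rest of this section, integrals and means with no stated measure are taken with respect to $\dd x/x$. Put $h_1:=h^1_{s,S}$, $h_2:=h^2_{d,u}$, and
\begin{align*}
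c_1&:=\frac{\dot V_1(d)-\dot V_1(u)}{h_1(u)-h_1(d)},&\omega_1&:=\frac{\dot V_1(d)}{\dot V_1(d)-\dot V_1(u)},&\delta_x&:=-\frac{c_1\dot h_1(x)}{\ddot U_1(x)}\quad(x=s,S),\\
c_2&:=\frac{\dot V_2(S)-\dot V_2(s)}{h_2(s)-h_2(S)},&\omega_2&:=\frac{-\dot V_2(s)}{\dot V_2(S)-\dot V_2(s)},&\delta_x&:=-\frac{c_2\dot h_2(x)}{\ddot U_2(x)}\quad(x=d,u).
\end{align*}
By Lemma \ref{lem:shape} and (H), all these numbers are positive and $\omega_i<1$.

Differentiate the equations in the proof of Lemma \ref{lem:replies}(iii). If $(\log d,\log u)$ moves with velocity $(\epsilon,\epsilon')$, the logarithm of the firm's reply moves with velocity $(\omega_1\epsilon+(1-\omega_1)\epsilon')(\delta_s,\delta_S)$. In particular $S(\cdot)$ is defined and $C^1$ near $s$. The government's reply is symmetric. Therefore
\begin{equation}\label{slope}
\Phi'(s)=\big(\omega_2\delta_s+(1-\omega_2)\delta_S\big)\big(\omega_1\delta_d+(1-\omega_1)\delta_u\big).
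\end{equation}
Here $\delta_x$ is the elasticity of threshold $x$ when both of the opponent's thresholds are scaled up together. We bound the two factors separately, using two elementary facts.
\begin{itemize}
\item[(M)] If $(\LL-r)m>0$ on an interval and $m\le0$ at two points, then $m<0$ between them. This is the maximum principle.
\item[(I)] Suppose $\int_s^Sm=0$, and $m\le0$ on $[s,x_0)$, $m\ge0$ on $(x_0,u]$ for some $x_0<S$. Then $\int_d^um\ge0$. Indeed, $\int_s^xm$ is nonpositive on $[s,S]$ and nondecreasing on $[S,u]$.
\end{itemize}

\begin{lemma}\label{lem:firm}
If $\rho_\pi\ge1$ and $\rho_\pi$ is nondecreasing, then $\delta_s<1$ and $\delta_S<1$.
\end{lemma}

\begin{proof}
Let $m:=\ddot U_1+c_1\dot h_1$ and $\bar m:=m+\kappa_1x=\ddot V_1+c_1\dot h_1$. Then
\[
(\LL-r_1)\bar m=(\rho_\pi-1)\dot\pi\ge0,\qquad(\LL-r_1)m>0,\qquad\int_s^Sm=0=\int_d^u\bar m.
\]
So $\int_d^um<0$, and $m$ takes both signs in $(s,S)$. At $x=s,S$ we have $m(x)=(1-\delta_x)\ddot U_1(x)$. We must therefore show $m(s)>0>m(S)$.

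If $m(s)\le0$, then (M) and (I) give $\int_d^um\ge0$. Hence $m(s)>0$.

Suppose $m(S)\ge0$. By (M), $m\ge0$ on $[S,u]$. So $\bar m>0$ there, and $d<S$. Let $\lambda>0$ be the largest number such that $F:=\bar m+\lambda\dot V_1\ge0$ on $[S,u]$. It is finite because $\dot V_1(u)<0$. We have $F(s),F(S)>0$, and $F$ vanishes somewhere in $(S,u]$. Since $\int_d^uF=0$, $F$ is negative somewhere in $(d,S)$. Thus $F$ has a negative interior minimum at some $x_1$ and a positive interior maximum at some $x_2>x_1$. Then
$(\LL-r_1)F=(\rho_\pi-1-\lambda)\dot\pi$
is positive at $x_1$ and negative at $x_2$. This contradicts the monotonicity of $\rho_\pi$.
\end{proof}

For the government we do not bound $\delta_d$ by $1$. Instead we show that the firm puts little enough weight on $d$.

\begin{lemma}\label{lem:gov}
If $\rho_C$ is nonincreasing, then $\omega_1\delta_d+(1-\omega_1)\delta_u<1$.
\end{lemma}

\begin{proof}
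\emph{Step 1: the weight.} Let $\Delta:=\log(u/d)$ and $\ell(t):=\coth t-1/t$, with $\ell(0)=0$. On $(0,\infty)$, $\ell$ increases, and $\ell(t)/t$ decreases by the partial fraction expansion of $\coth$. We claim that
\begin{equation}\label{weight}
2\omega_1-1<\ell(\zeta_2\Delta/2).
\end{equation}
Let $h:=h^1_{d,u}$, and choose $c>0$ so that $\dot V_1+c\dot h$ vanishes at $d$. This function has zero mean on $(d,u)$, and $\LL-r_1$ maps it to $-\dot\pi<0$. By (M) it is negative at $u$. Hence $\dot V_1(d)/|\dot V_1(u)|<|\dot h(d)|/\dot h(u)$.

Put $p:=\nu\Delta/2$ and $q:=\zeta_1\Delta/2>|p|$. Explicitly,
\[
h(de^{\Delta y})=e^{-py}\,\frac{\sinh(q(1-y))+e^p\sinh(qy)}{\sinh q}.
\]
It follows that
\[
2\omega_1-1<\frac{|\dot h(d)|-\dot h(u)}{|\dot h(d)|+\dot h(u)}=p\,\frac{(\sinh q)/q-(\sinh p)/p}{\cosh q-\cosh p}=p\,\frac{\ell(t)}{t}
\]
for some $t\in(|p|,q)$, by Cauchy's mean value theorem. The last expression is at most $\ell(|p|)<\ell(\zeta_2\Delta/2)$. This proves \eqref{weight}.

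\smallskip
\emph{Step 2: signs.} Let $m:=\ddot U_2-\dot U_2+c_2\dot h_2=x^2V_2''+c_2\dot h_2$. Then
\[
(\LL-r_2)m=-\rho_C\dot C<0,\qquad\int_s^Sm=0,\qquad\int_d^um=-K_2.
\]
At $x=d,u$ we have $m(x)=(1-\delta_x)\ddot U_2(x)$. By (M), the set $\{m\ge0\}\subset[s,u]$ is an interval, and it meets $(s,S)$. By (I), it does not contain $u$. So $\delta_u<1$. If $m(d)\ge0$, then $\delta_d\le1$ and we are done. Assume from now on that $m(d)<0$.

Suppose $\{m\ge0\}$ lies to the right of $d$, so that $d<S$. Let $\lambda>0$ be the largest number such that $F:=m-\lambda\dot V_2\le0$ on $[s,d]$. It is finite because $\dot V_2(s)<0$. Then $F$ vanishes somewhere in $[s,d)$, and $F(d),F(u)<0$. Since $\int_s^SF=0$, $F$ is positive somewhere in $(d,S)$. So $F$ has a negative interior minimum followed by a positive interior maximum. As $(\LL-r_2)F=(\lambda-\rho_C)\dot C$, this contradicts the monotonicity of $\rho_C$.

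Hence $m(x_0)=0$ for some $x_0<d$, and $m<0$ on $(x_0,u]$.

\smallskip
\emph{Step 3: the weighted bound.} With $\gamma:=\gamma_2^+$, put $P:=-c_2x^{-\gamma}\dot h_2$ and $Q:=-x^{-\gamma}m$. Then
\[
P-Q=x^{2-\gamma}V_2'',\qquad\delta_x=\frac{P(x)}{P(x)-Q(x)}\quad(x=d,u).
\]
The function $P$ is a positive multiple of $x^{-\zeta_2}$ plus a constant, and $P(d)>0>P(u)$. The inequality $(\LL-r_2)m<0$ says that $x^{\zeta_2}\dot Q$ increases. Also $\dot Q(x_0)\ge0$. So $Q$ is positive and increasing on $[d,u]$.

Since $V_2'(d)=V_2'(u)$, the functions $P$ and $Q$ have the same mean $n$ over $(d,u)$ for the measure $x^{\gamma-1}\,\dd x/x$. Thus $Q(d)\le n\le Q(u)$ and $n<P(d)$, and so
\begin{equation}\label{deltas}
\delta_d-1\le\frac{n}{P(d)-n},\qquad1-\delta_u\ge\frac{n}{n-P(u)}.
\end{equation}
The density $x^{\gamma-1}$ increases and $P$ decreases. So $n$ is at most the mean $\bar P$ of $P$ for $\dd x/x$. Computing $\bar P$ and using \eqref{weight},
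\[
\frac{P(d)-n}{P(d)-P(u)}\ge\frac{P(d)-\bar P}{P(d)-P(u)}=\frac{1+\ell(\zeta_2\Delta/2)}{2}>\omega_1.
\]
With \eqref{deltas}, this gives $\omega_1(\delta_d-1)<n/(P(d)-P(u))<(1-\omega_1)(1-\delta_u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gbm}(a)]
By \eqref{slope} and Lemmas \ref{lem:firm} and \ref{lem:gov}, $\Phi'<1$ at every fixed point. So $\Phi(t)<t$ just to the right of a fixed point. At the next fixed point, if there were one, we would have $\Phi'\ge1$. Hence there is at most one active equilibrium.

Since $\pi(0+)=-\infty$, Fatou's lemma shows that the payoff of inaction against $(d_0,u_0)$ tends to $-\infty$ as $x\downarrow0$. So it cannot be finite and satisfy \eqref{passive}. Thus there is no passive equilibrium, and $(d_0,u_0)\in\cO$. Lemma \ref{lem:iterate} gives an active equilibrium, and Theorem \ref{thm:class} excludes all others.
\end{proof}

\subsection{Multiplicity}

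Now let $\pi(0+)=0$, and put $\gamma:=\gamma_1^+$ and $G(x):=\EE_x\int_0^\infty e^{-r_1t}\pi(X_t)\,\dd t$. Concavity gives $\pi(x)(1\wedge y)\le\pi(xy)\le\pi(x)(1\vee y)$. So $G$ is increasing and concave, $G/\pi$ lies between two positive constants, and $G'(0+)=\infty$. On $(0,u]$ the payoff of inaction against $(d,u)$ is the concave function
\[
Z(x)=G(x)-A(d,u)x^\gamma,\qquad A(d,u):=\frac{G(u)-G(d)}{u^\gamma-d^\gamma}.
\]
For $0\le d<u$ define the continuous function
\[
K^*(d,u):=\max_{0<x\le u}\big(Z(x)-\kappa_1x\big)>0.
\]
Condition \eqref{passive} is equivalent to $K_1\ge K^*(d,u)$. If $K_1>K^*(d,u)$, the proof of Lemma \ref{lem:verif} shows that any play in which the firm moves is strictly worse than inaction. Since replies are optimal,
\begin{equation}\label{noreply}
K_1>K^*(d,u)\ \Longrightarrow\ (d,u)\notin\cO.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gbm}(b)]
For some $a>0$, $x^{1-a}\pi'(x)$ is nondecreasing near $0$. Hence $\pi(Nx)\ge N^a\pi(x)$ whenever $N\ge1$ and $Nx$ is small. Let $\kappa_2\le1$. No constant below depends on $\kappa_2$ or $K_1$.

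\smallskip
\emph{Step 1: the reply to inaction.} By \eqref{shape2}, every reply of the government has $C(u)\ge\theta_2(u)-\theta_2(d)>r_2K_2$. So $u>\underline u:=C^{-1}(r_2K_2)$. Against inaction, $U(d_0)<U(0+)=0$, so $V(x)\le K_2+x$. By \eqref{growth}, $u_0$ is at most some $\bar u$. Moreover $\theta_2(d_0)<0$, that is, $C(d_0)/d_0<\kappa_2(r_2-\mu)$. Thus $d_0\to0$ as $\kappa_2\to0$.

\smallskip
\emph{Step 2: the government stays far above a low trigger.} Let $K_*>0$ be the minimum of $K^*(0,\cdot)$ on $[\underline u,\bar u]$. Fix $S_0<\underline u$ with $\pi(S_0)<r_1K_*$. We claim that $(d,u)=R_2(s,S_0)$ satisfies $d/s\to\infty$ as $s\downarrow0$, uniformly in $\kappa_2$.

Let $V$ be the test function of this reply, $M:=V(s)=V(S_0)$, and $\tau$ the exit time from $(s,S_0)$. On this interval $V\le M$ and
\[
V(x)=\EE_x\int_0^\tau e^{-r_2t}C(X_t)\,\dd t+M\,\EE_xe^{-r_2\tau}.
\]
Taking $x=S_0/2$ shows that $M$ is bounded away from $0$ for small $s$. At $x=\sqrt{sS_0}$ both expectations tend to $0$. So the minimum point $z<d$ of $V$ satisfies $V(z)/M\to0$. But $V(z)/M\ge\EE_ze^{-r_2\tau(s)}=(z/s)^{\gamma_2^-}$. Hence $z/s\to\infty$.

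\smallskip
\emph{Step 3: the firm's gain and loss.} The estimates of this step are uniform in $u\in[\underline u,\bar u]$. We have
\[
A(0,u)-A(d,u)=\frac{G(d)-G(u)(d/u)^\gamma}{u^\gamma-d^\gamma},
\]
and $d^\gamma=o(\pi(d))$. For small $d$ the maximizer defining $K^*$ stays away from $0$. So for some $\varepsilon>0$,
\begin{equation}\label{gain}
K^*(d,u)\ge K^*(0,u)+\varepsilon\pi(d)\qquad\text{for small }d.
\end{equation}

Let $d$ be small and $s\le d/2$. On $[s,u]$ we have $V^s=Z+Bh$, with $h=h^1_{d,u}$ and $B=(Z'(s)-\kappa_1)/|h'(s)|>0$. So $\max U^s\ge K^*(d,u)$. Up to a positive factor, $h=x^{\gamma_1^-}+tx^\gamma$ with $t>0$. From $h'(d)<0$ we get $t\gamma s^{\zeta_1}\le|\gamma_1^-|/2$, and therefore $h(s)/|\dot h(s)|\le2/|\gamma_1^-|+1/\gamma$. Also $Z(s)\le G(s)$ and $\dot Z(s)\le G(s)$. Hence $U^s(s)\le L\pi(s)$ for a constant $L$, and
\begin{equation}\label{loss}
k(s;d,u)\ge K^*(d,u)-L\pi(s).
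\end{equation}

\smallskip
\emph{Step 4: two equilibria.} Choose $N\ge2$ with $\varepsilon N^a\ge L+2$. Then fix $s<S_0$ so small that the estimates above hold for $d=Ns<\underline u$, and that the first component of $R_2(s,S_0)$ exceeds $Ns$. By Step 1, $K^*(d_0,u_0)\le K^*(0,u_0)+\pi(s)$ for all small $\kappa_2$. For such $\kappa_2$, take any $K_1$ with
\[
K^*(0,u_0)+\pi(s)<K_1<K^*(0,u_0)+2\pi(s).
\]
As $K_1>K^*(d_0,u_0)$, the passive equilibrium exists.

By \eqref{gain} and \eqref{loss}, $k(s;Ns,u_0)>K_1$. Moreover $R_2(s,S_0)\ge(Ns,u_0)$ by Lemma \ref{lem:order}(iii). So $(s_1,S_1):=R_1R_2(s,S_0)$ exists and $s_1>s$. By \eqref{shape1}, and since $\theta_1>0$ on $(0,\hat x_1)$, the target $S$ of any reply of the firm satisfies $\pi(S)>\theta_1(S)>r_1K_1>r_1K_*$. So every such target exceeds $S_0$. Thus $(s_1,S_1)$ lies strictly above $(s,S_0)$, and $\Phi(s_1)>s_1$ by Lemma \ref{lem:order}. Lemma \ref{lem:iterate} gives a fixed point above $s_1$.

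\smallskip
\emph{Step 5: a third equilibrium.} By \eqref{noreply}, $(d_0,u_0)\notin\cO$. So Lemma \ref{lem:replies}(iii) gives $(0,s_1]\subset I$. As $t\downarrow0$, the pairs $(d_t,u_t):=R_2(t,S(t))$ decrease to a limit $(d_*,u_*)\ge(d_0,u_0)$.

On $(0,u_t]$ write their test functions as $V_*+A_tx^{\gamma_2^+}+B_tx^{\gamma_2^-}$, where $V_*$ is a fixed solution that is bounded near $0$. By \eqref{shape2} their values and derivatives at $u_t$ are bounded, so $(A_t,B_t)$ is bounded. Their value at $t$ equals their value at $S(t)\in[S_0,S_1]$, and is thus bounded. So $B_t\to0$. A subsequential limit shows that $(d_*,u_*)$ is a reply to inaction, and hence equals $(d_0,u_0)$.

By \eqref{noreply}, $\Phi(t)=0<t$ for small $t$. Since $\Phi(s_1)>s_1$, there is another fixed point in $(0,s_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gbm}(c)]
If $r_1K_1\ge\theta_1(\hat x_1)$, then $\cO=\emptyset$ by \eqref{shape1}. By Lemma \ref{lem:replies}(ii), the passive pair is an equilibrium, and it is the only one.

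Fix $\bar K\in(0,K^*(d_0,u_0))$. Lemma \ref{lem:replies}(ii), applied with cost $\bar K$, gives $s_0>0$ with $k(s_0;d_0,u_0)=\bar K$. Let $K_1<\bar K$. Then there is no passive equilibrium, there is an active one, and every active one has $s>s_0$. By Lemma \ref{lem:gov} and the proof of (a), it suffices to show that $\delta_s,\delta_S<1$ at every active equilibrium when $K_1$ is small.

Consider any sequence of active equilibria with $K_1\to0$. By \eqref{shape1} and the monotonicity of $R_2$, all thresholds stay in a compact subset of $(0,\infty)$. By \eqref{shape1} and \eqref{shape2}, the solutions of \eqref{ode} that give $V_1,V_2$ are bounded in $C^3$ there. We have $S-s\to0$, since otherwise a limit of $U_1$ would be constant on an interval. As $U_1'$ vanishes at $s$ and $S$, it follows that $K_1=O((S-s)^3)$. Also $V_2'$ vanishes in $(s,S)$ and equals $\kappa_2$ at $d$. So $d-S$ is eventually bounded below by a positive constant.

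Let $m:=\ddot U_1-\dot U_1+c_1\dot h_1$. Then $(\LL-r_1)m=-x^2\pi''$ is bounded below by a positive constant, $\int_s^Sm=-K_1$ and $\int_d^um=0$. At $x=s,S$ we have $m(x)=(1-\delta_x)\ddot U_1(x)$. By (M), $m<0$ on $[S,d]$, so $\delta_S<1$. If $m(s)\le0$, Dynkin's formula on $(s,d)$ gives $m(x)\le-c(x-s)$ on $(s,S)$, with $c>0$ fixed along the sequence. Then $K_1$ is at least a positive multiple of $(S-s)^2$, which is eventually false. So eventually $\delta_s<1$ as well.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under single-peaked net payoffs, the threshold form guessed by Ferrari and Koch (2019) is the only form that a pure Markov equilibrium with investment can take. Their four equations are then both necessary and sufficient. For a geometric Brownian motion and the curvature conditions of Theorem \ref{thm:gbm}, the model determines a single outcome for all costs exactly when profit is unbounded below at zero output. Otherwise some costs admit several outcomes, which the firm and the government rank in opposite order.

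Some questions remain open. For profits $x^a$, $0<a<1$, we have not found the exact set of costs with several equilibria. In particular, we do not decide uniqueness at the costs of the numerical example of Ferrari and Koch (2019). We have not shown that monotone curvature is needed in Theorem \ref{thm:gbm}(a). Finally, the classification relies on closed, disjoint action regions. It does not cover randomized or history-dependent equilibria.

\end{document}
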